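\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assu}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}

\title{A Short Proof of Ultimate Boundedness for Droop Controlled\\
Microgrids under a Contractivity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns connected lossless microgrids with constant voltage
magnitudes and identical droop and secondary controllers. Heidari, Seron and
Braslavsky showed that their average frequency error is bounded and that, under
a contractivity condition, trajectories starting in a given box have an
ultimate bound obtained by iterating a cubic map. Their proof diagonalises the
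linear part of the system and then calls on a general theorem for perturbed
switching systems with delays. We give a self-contained proof, with the same
initial box and the same bound, from two observations: (i) one scalar identity
gives all the modal equations needed, and (ii) the cubic map is convex, so one
explicit shrinking box contains the trajectory at all times. The proof also
gives an exponential rate at which the bound is approached.
\end{abstract}

\section{Introduction}

The inverters of a microgrid commonly share their load through frequency droop
control. This primary loop leaves a steady frequency offset, which a secondary
loop is added to reduce. The secondary loop can work without communication if
each inverter feeds its own frequency error to a leaky integrator \cite{AG}.
Since power flows depend on the sines of phase differences, the closed loop is
nonlinear. It is then useful to know which initial states are safe and how large
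the phase differences can be in the long run.

Local exponential stability has been established for droop control, with and
without distributed averaging, in \cite{SDB}, and for power networks with leaky
integral control in \cite{WJZ}. Heidari, Seron and Braslavsky \cite{HSB}
obtained a regional result, with no separation of time scales. They construct
modal coordinates $z$ and a monotone cubic map $T$. Their main theorem, which
closes Section~III of \cite{HSB}, concerns a box $|z|\le\bar z$ with
$T(\bar z)<\bar z$. It states that the average frequency error is bounded and
that trajectories starting in the box satisfy
$\limsup_{t\to\infty}|z(t)|\le\lim_{\nu\to\infty}T^\nu(\bar z)$.\footnote{A
journal version appeared as \cite{HSB17}. We have not been able to consult its
proofs, and our comparisons are with \cite{HSB}.}

The proof in \cite{HSB} verifies all the eigenpairs of the linear part of the
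closed loop and transforms the model by the inverse eigenvector matrix. The
nonlinear step is delegated to a theorem of Haimovich and Seron \cite{HS}
(Theorem~4 in the preprint \cite{HSa}), which extends the fixed-point method of
\cite{KHS}. That theorem has two stages. The first confines the trajectory to a
fixed box, by means of an auxiliary family of maps $T_\gamma$ and a rule for
selecting $\gamma$. The second gives the ultimate bound for trajectories already
known to be confined.

In this paper we prove the main theorem of \cite{HSB} directly from the network
equations. A single scalar identity replaces the eigenvector calculations. A
single comparison replaces both stages of the nonlinear analysis: if $b$ is the
limit of the iterates of $T$, then for an explicit $\sigma>0$ the trajectory
cannot cross the boundary of the moving box
\[
  |z|\le b+\exp(-\sigma t)(\bar z-b).
\]
Confinement, the ultimate bound and a rate can all be read off this formula.
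Apart from calculus and linear algebra, we use only the existence of solutions
of Lipschitz differential equations.

The coordinates and the map $T$ are those of \cite{HSB}. Arguing at a first
crossing time is the classical method of differential inequalities \cite{Wal}.
Exponential envelopes for \emph{constant} perturbation bounds appear in
\cite[Theorem~1]{HSa}. Moving the corner of a box along a path on which a
monotone vector field is negative is the idea behind max-separable Lyapunov
functions; see \cite[Theorem~1]{FBJ} and the references there. Convexity is also
a standard tool for fixed points of monotone maps \cite{Ama}. What we add is the
observation that the map of \cite{HSB} is convex, so that the straight segment
from $\bar z$ to $b$ is such a path and can be traversed exponentially fast.

\emph{Notation and Definitions:} We write $\one$ for the vector of ones and
$\R_{+0}^N$ for the nonnegative orthant. Inequalities, absolute values, upper
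limits, cubes and other scalar functions act entry by entry on vectors and
matrices. A map $T:\R_{+0}^N\to\R_{+0}^N$ is \emph{monotone} if $\xi\le\xi'$
implies $T(\xi)\le T(\xi')$, and \emph{convex} if each of its components is
convex. Its $\nu$-th iterate is $T^\nu$.

\section{Droop Control Model}

Consider a network of $n\ge2$ inverter buses and $m$ lossless lines, with
constant voltage magnitudes. Let $B\in\R^{n\times m}$ be its oriented incidence
matrix, so that $B^T\one=0$. Let $Y$ be the diagonal matrix of the positive line
weights, and $L=BYB^T$ the Laplacian. The phases $\theta\in\R^n$ and the
secondary control inputs $p\in\R^n$ obey
\begin{equation}\label{eq:model}
  d\dot\theta=P^*-BY\sin(B^T\theta)-p,\qquad
  k\dot p=\dot\theta-\epsilon p,
\end{equation}
where $P^*$ is the vector of power injection errors. The average frequency error
is $\omega_{sync}\doteq\one^T\dot\theta/n$.

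\begin{assu}\label{as}
The network is connected, the gains $d,k,\epsilon$ are positive scalars shared
by all buses, and $P^*$ is constant or, more generally, a bounded measurable
function of time.
\end{assu}

This assumption is in force throughout. The vector field in \eqref{eq:model} is
globally Lipschitz in the state, so solutions exist for all $t\ge0$. They are
locally absolutely continuous, and relations involving their derivatives are
understood almost everywhere. With
\[
  e\doteq1+\epsilon d,\qquad f(x)\doteq\sin x-x,\qquad
  w\doteq P^*-BYf(B^T\theta),
\]
the model becomes
\begin{equation}\label{eq:split}
  d\dot\theta=w-L\theta-p,\qquad dk\dot p=w-L\theta-ep.
\end{equation}

Let $U=[u_1\ \dots\ u_n]$ be any real invertible matrix of eigenvectors of $L$
with $u_1=\one$. By connectedness, the corresponding eigenvalues are $\mu_1=0$
and $\mu_2,\dots,\mu_n>0$. The $i$-th row $\ell_i$ of $U^{-1}$ satisfies
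$\ell_iL=\mu_i\ell_i$. For $i=2,\dots,n$ define
\begin{equation}\label{eq:z}
  R_i\doteq\sqrt{4\mu_ik+(e-\mu_ik)^2},\qquad
  s_i^\pm\doteq\frac{e-\mu_ik\pm R_i}{2},\qquad
  z_i^\pm\doteq\pm\frac{\ell_i(\mu_i\theta+s_i^\mp p)}{R_i},
\end{equation}
and put $z\doteq[z_2^+,z_2^-,\dots,z_n^+,z_n^-]^T\in\R^N$, where $N=2n-2$. Other
quantities indexed by $(i,\pm)$ are stacked in the same order, and we use a
single index $j\in\{1,\dots,N\}$ when the pairing plays no role. Since
$s_i^+-s_i^-=R_i$, we have
\begin{equation}\label{eq:inverse}
  \ell_i\theta=\frac{s_i^+z_i^++s_i^-z_i^-}{\mu_i},\qquad
  \ell_ip=-z_i^+-z_i^-.
\end{equation}

\begin{remark}\label{rem:same}
By \eqref{eq:inverse}, $z_i^\pm$ is the coordinate of $(\theta,p)$ along
$(s_i^\pm u_i/\mu_i,\,-u_i)$. These two vectors are the eigenvectors called
$v_{2i-1}$ and $v_{2i}$ in \cite{HSB}. Thus $z$ is exactly the state called
$\hat z$ there, including its normalisation.
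\end{remark}

\section{Stability Analysis}

We first derive the equation for $z$, then deal with the average frequency, and
finally construct the shrinking box.

\subsection{Modal Equations}

Let $C\in\R^{m\times N}$ have the columns $s_i^\pm B^Tu_i/\mu_i$. Define
$T:\R_{+0}^N\to\R_{+0}^N$ by
\begin{equation}\label{eq:T}
  T_i^\pm(\xi)\doteq\frac{|\ell_iBY|\,(|C|\xi)^3}{6R_i}+c_i,\qquad
  c_i\doteq\sup_{t\ge0}\frac{|\ell_iP^*(t)|}{R_i}.
\end{equation}
For constant $P^*$ this is the map of \cite{HSB}. Each component is a constant
plus a nonnegative combination of cubes of linear forms with nonnegative
coefficients. Hence $T$ is continuous, monotone and convex.

\begin{lemma}\label{lem:modal}
The numbers $\alpha_i^\pm\doteq(e+\mu_ik\mp R_i)/(2dk)$ are positive. With
$D\doteq\diag\{\alpha_i^\pm\}$ and $h_i^\pm\doteq\pm\ell_iw/R_i$, every solution
of \eqref{eq:model} satisfies
\begin{equation}\label{eq:modal}
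  \dot z=D(h-z),\qquad |h|\le T(|z|).
\end{equation}
\end{lemma}

\begin{proof}
Fix $i\ge2$ and omit it from the notation. Positivity follows from
$(e+\mu k)^2-R^2=4\mu k(e-1)>0$. The numbers $s^\pm$ are the roots of
$s(\mu k+s)=\mu k+es$. For either root, \eqref{eq:split} shows that
$y\doteq\ell(\mu\theta+sp)$ satisfies
\[
  dk\,\dot y=(\mu k+s)(\ell w-\mu\ell\theta)-(\mu k+es)\,\ell p
            =(\mu k+s)(\ell w-y).
\]
Take $s=s^\mp$, for which $\mu k+s=dk\,\alpha^\pm$, and multiply by
$\pm1/(dkR)$. This gives $\dot z=D(h-z)$.

Next, apply $B^T$ to $\theta=\sum_i(\ell_i\theta)u_i$. By $B^Tu_1=0$ and
\eqref{eq:inverse}, we get $B^T\theta=Cz$, so that $w=P^*-BYf(Cz)$. The bound on
$h$ now follows from $|f(x)|\le|x|^3/6$ and the triangle inequality.
\end{proof}

\subsection{The Average Frequency Error}

The average frequency can be treated in the original coordinates.

\begin{lemma}\label{lem:freq}
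Along every solution of \eqref{eq:model}, $\omega_{sync}$ is bounded. If
$P_a\doteq\one^TP^*/n$ is constant, then $\omega_{sync}\to\epsilon P_a/e$.
\end{lemma}

\begin{proof}
Put $p_a\doteq\one^Tp/n$. Averaging \eqref{eq:model} and using $\one^TB=0$ gives
\[
  d\,\omega_{sync}=P_a-p_a,\qquad dk\,\dot p_a=P_a-ep_a.
\]
The second equation is a stable scalar linear equation with bounded input, so
$p_a$ is bounded, and $p_a\to P_a/e$ if $P_a$ is constant. Both claims follow
from the first equation.
\end{proof}

\subsection{Ultimate Boundedness}

The next lemma contains all of the nonlinear analysis.

\begin{lemma}[Shrinking box]\label{lem:box}
Let $\bar z,b\in\R_{+0}^N$ and $\sigma>0$ satisfy
\begin{equation}\label{eq:hyp}
  T(b)\le b,\qquad \sigma\bar z<D(\bar z-T(\bar z)).
\end{equation}
If $|z(0)|\le\bar z$, then
$|z(t)|\le\beta(t)\doteq b+\exp(-\sigma t)(\bar z-b)$ for all $t\ge0$.
\end{lemma}

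\begin{proof}
Write $\rho=\exp(-\sigma t)$, so that $\beta=\rho\bar z+(1-\rho)b$ and
$\dot\beta=-\sigma\rho(\bar z-b)$. Convexity of $T$ and \eqref{eq:hyp} give
\begin{equation}\label{eq:super}
  D(T(\beta)-\beta)\le\rho\,D(T(\bar z)-\bar z)<-\sigma\rho\bar z\le\dot\beta.
\end{equation}

Suppose that $|z|\le\beta$ fails at some time, and let $\tau$ be the infimum of
such times. Then $|z(\tau)|\le\beta(\tau)$, by continuity and the initial
condition. Fix an index $j$ and a sign $\eta=\pm1$. If
$\eta z_j(\tau)<\beta_j(\tau)$, this inequality persists for a short time. If
$\eta z_j(\tau)=\beta_j(\tau)$, use \eqref{eq:modal} to write
\[
  \eta\dot z_j-\dot\beta_j\le\alpha_j\bigl(T_j(|z|)-\eta z_j\bigr)-\dot\beta_j.
\]
The right side is continuous in $t$. At $\tau$ it is at most
$\alpha_j(T_j(\beta)-\beta_j)-\dot\beta_j$ by monotonicity, and so is negative
by \eqref{eq:super}. Hence $\eta z_j\le\beta_j$ for a short time after $\tau$ in
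this case too. There are finitely many pairs $(j,\eta)$, so $|z|\le\beta$ on
some interval $[\tau,\tau+\delta]$ with $\delta>0$. This contradicts the choice
of $\tau$.
\end{proof}

To state the hypothesis in the form used in \cite{HSB}, take positive weights
$g_2,\dots,g_n$. Let $G\in\R^N$ have the entries $G_i^\pm=g_i$, and put
$\gamma_i\doteq|\ell_iBY|(|C|G)^3/(6R_i)$. For $\zeta>0$ we have
$T_i^\pm(G\zeta)=\gamma_i\zeta^3+c_i$. The contractivity condition
$T(G\zeta)<G\zeta$ is therefore the same as
\begin{equation}\label{eq:cubic}
  Q_i(\zeta)\doteq\gamma_i\zeta^3-g_i\zeta+c_i<0,\qquad i=2,\dots,n.
\end{equation}

\begin{theorem}\label{thm:main}
Consider the microgrid \eqref{eq:model} under Assumption~\ref{as}. Let
$\bar z=G\zeta$, where $\zeta>0$ satisfies \eqref{eq:cubic}, or more generally
let $\bar z$ be any positive vector with $T(\bar z)<\bar z$. Then
$\omega_{sync}$ is bounded, the limit $b\doteq\lim_{\nu\to\infty}T^\nu(\bar z)$
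exists, and every trajectory with $|z(0)|\le\bar z$ satisfies
\begin{equation}\label{eq:ub}
  \limsup_{t\to\infty}|z(t)|\le b.
\end{equation}
Moreover, for $0<\sigma<\sigma^*\doteq\min_j\alpha_j(1-T_j(\bar z)/\bar z_j)$,
every such trajectory satisfies
\begin{equation}\label{eq:rate}
  |z(t)|\le b+\exp(-\sigma t)(\bar z-b),\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:freq} bounds $\omega_{sync}$. Since $T$ is monotone and
$T(\bar z)<\bar z$, the nonnegative vectors $T^\nu(\bar z)$ decrease to a limit
$b$, and $T(b)=b$ by continuity. Also $\sigma^*>0$, and \eqref{eq:hyp} holds for
$0<\sigma<\sigma^*$. Lemma~\ref{lem:box} gives \eqref{eq:rate}, and letting
$t\to\infty$ gives \eqref{eq:ub}.
\end{proof}

\begin{remark}\label{rem:hyp}
For constant $P^*$ and $\bar z=G\zeta$, the boundedness of $\omega_{sync}$ and
the bound \eqref{eq:ub} constitute the main theorem of \cite{HSB}. Our $G$,
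$g_i$, $\gamma_i$ and $c_i$ are written there as $G_{(3:2n)}$, $g_{i-1}$,
$\gamma_{i-1}$ and $|{u_p}_{(i)}|$. That theorem assumes both a $\zeta$
satisfying \eqref{eq:cubic} and the discriminant inequalities
$c_i^2<4g_i^3/(27\gamma_i)$. The proof above does not need the latter. They also
cannot replace the former: they make each $Q_i$ negative somewhere on
$(0,\infty)$ but, contrary to the contractivity lemma of \cite{HSB}, not always
at a common point. An instance is given in the next section.
\end{remark}

\section{Example}

We illustrate the result on the three-bus network of \cite{HSB}. It has lines
$(1,2)$ and $(1,3)$ with weights $2$ and $5$, and gains $d=k=\epsilon=1$.
Computed values are rounded. With the eigenvectors
$u_2=[0.4718,-1.4718,1]^T$ and $u_3=[-1.2718,0.2718,1]^T$ used there, we have
$D=\diag\{0.6641,\,3.9770,\,0.9126,\,12.4463\}$ and
\[
  |C|=\begin{bmatrix}0.9831&1.4549&0.1478&1.4195\\
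                     0.2672&0.3954&0.2175&2.0893\end{bmatrix},\qquad
  \begin{bmatrix}|\ell_2BY|/R_2\\ |\ell_3BY|/R_3\end{bmatrix}
  =\begin{bmatrix}0.3462&0.2353\\0.0995&0.3659\end{bmatrix}.
\]
The weights $g_2=g_3=1$ give $\gamma_2=4.734$ and $\gamma_3=2.662$.

For $P^*=[1,2,3]^T$ we find $c_2=0.047$ and $c_3=0.073$. Taking $\zeta=0.25$
yields
\[
  T(\bar z)=[0.121,\,0.121,\,0.115,\,0.115]^T<\bar z,\qquad
  b=[0.048,\,0.048,\,0.074,\,0.074]^T,\qquad \sigma^*>0.34.
\]
This $b$ agrees with the ultimate bound computed in \cite{HSB}. Since
$B^T\theta=Cz$, the estimate \eqref{eq:rate} also bounds the line phases during
the transient. If $|z(0)|\le\bar z$, then for all $t\ge0$,
\[
  |\theta_1-\theta_2|\le0.24+0.77\exp(-0.34t),\qquad
  |\theta_1-\theta_3|\le0.21+0.55\exp(-0.34t).
\]

To illustrate Remark~\ref{rem:hyp}, keep the same weights and take
$P^*=0.175R_2u_2+0.235R_3u_3$, so that $c_2=0.175$ and $c_3=0.235$. The
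discriminant inequalities read $c_2<0.1769$ and $c_3<0.2359$, and both hold. At
$\zeta=0.31$, however, $Q_2=0.006$ and $Q_3=0.004$, while $Q_2'>0>Q_3'$. By
convexity, $Q_2>0$ on $[0.31,\infty)$ and $Q_3>0$ on $(0,0.31]$. Thus no
$\zeta>0$ satisfies \eqref{eq:cubic} for these weights.

\section{Conclusions}

We have given an elementary proof of the ultimate boundedness theorem of
Heidari, Seron and Braslavsky for connected lossless microgrids with identical
controllers, under their contractivity condition. One scalar identity shows that
each coordinate of $z$ is a stable first-order filter whose input is bounded by
the cubic map $T$. Convexity of $T$ then provides a box that contains the
trajectory and shrinks exponentially to the ultimate bound. The proof of
Lemma~\ref{lem:box} uses only \eqref{eq:modal} and the continuity, monotonicity
and convexity of $T$, so it applies to any other controller structure that can
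be put in that form.

\end{document}
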